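# Adaptive robust lot-sizing under interval yield uncertainty is PSPACE-hard and has a fully polynomial approximation scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

When only an uncertain fraction of each lot is usable, a planner would like to size every lot after seeing the outcome of the earlier ones. We study the complexity of doing so optimally against the worst case, for a single item with backorders. First, we prove that the problem without setup costs, production costs or capacities is PSPACE-complete when the yield of every period lies in one fixed interval. This holds for every nondegenerate interval with rational endpoints in $(0,1]$, with time-varying demands and cost rates written in binary. By contrast, the problem is known to reduce to a compact linear program if the uncertainty is moved from the yield to the demand. Second, we give a fully polynomial-time approximation scheme for the general problem, with setups, production costs, capacities and non-stationary yields, under a box or a discrete budgeted uncertainty set. Under a continuous budget, the scheme comes within a factor $1+\varepsilon$ of the optimum for a budget that is larger by $\varepsilon$.

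**Keywords:** Lot-sizing, Yield uncertainty, Adaptive robust optimization, Computational complexity, Approximation scheme

## 1. Introduction

In electronics, food and pharmaceutical production, the number of good items in a lot is known only after the lot has been made. A planner can fix all lot sizes in advance, which is the static strategy, or choose each one from the yields observed so far, which is the adaptive strategy. Under the static strategy, deviations accumulate over the horizon. Under the adaptive strategy, each lot can correct them.

Metzker et al. (2022) study the static strategy for the robust lot-sizing problem (LSP) under yield uncertainty. For a stationary yield interval, they give a closed-form plan for the inventory management problem, which has no setups, and a polynomial dynamic program for the problem with setups. They regard the adaptive model as intractable, because the yield multiplies the decision, and leave it to future research.

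This product obstructs the usual reformulations, but it does not show that the problem is hard. There are good reasons to expect the opposite. The adaptive inventory management problem has one state variable and convex value functions, and only the two extreme yields matter. With interval demand in place of interval yield, it is solved by one linear program (Bertsimas et al., 2010).

This paper makes two contributions. First, we show that the adaptive inventory management problem is PSPACE-complete for every fixed nondegenerate rational yield interval, for example $[0.99,1]$. Hence it has no exact mixed-integer linear (MILP) formulation that can be written in polynomial time, unless NP = PSPACE. The reduction uses time-varying demands and cost rates of exponential magnitude. Second, we show that the difficulty disappears if a small relative error is accepted. The adaptive LSP with setups, production costs, capacities and non-stationary data has a fully polynomial-time approximation scheme (FPTAS) under box and discrete budgeted uncertainty. For a continuous budget, the guarantee is relative to a slightly larger budget.

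Section 2 discusses related work, and Section 3 states the problem and the results. Section 4 treats the exact problem, Section 5 develops the approximation scheme, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Literature review

Yano & Lee (1995) survey stochastic models of random yield. Henig & Gerchak (1990) show that optimal policies are generally not of order-up-to type. Huh & Nagarajan (2010) study linear inflation rules, which multiply the shortfall from a target by a constant. In the robust setting, the closest work is Metzker Soares et al. (2024). They derive a myopic adaptive policy for the inventory management problem and prove it optimal under additional assumptions. For the adaptive LSP, they propose a MILP approximation and a column-and-constraint generation method.

Adjustable robust linear optimization is NP-hard in general (Ben-Tal et al., 2004), and Grüne et al. (2026) prove PSPACE-completeness for multistage robust versions of many combinatorial problems. These results rely on high-dimensional or discrete decisions. For one continuous state with additive interval disturbances, linear control costs and convex state costs, affine policies are optimal (Bertsimas et al., 2010).

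Single-item inventory control with independent discrete random demands is #P-hard and has an FPTAS (Halman et al., 2009). Halman & Nannicini (2019) give an FPTAS for convex stochastic dynamic programs with a continuous scalar state and affine transitions. Guillaume et al. (2020) give approximation results for static robust plans under uncertain cumulative demand.

To our knowledge, neither a hardness result nor an approximation scheme was known for the adaptive robust problem with uncertain yield. Our proofs borrow several ideas. The reduction starts from subset-sum games (Travers, 2006; Fearnley & Jurdziński, 2013). It describes the leaves of a large formula by a compressed word, as in Lohrey (2011). The scheme combines the marginal accounting of holding costs of Levi et al. (2007) with a recursion indexed by rounded costs, as in van Hoesel & Wagelmans (2001) and Halman et al. (2009). The main new ingredient is that the Bellman recursion with uncertain yield can copy, add and invert parts of its own value function.

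## 3. Problem statement and main results

This section defines the adaptive problem and the uncertainty sets, and then states the two theorems.

### 3.1. The adaptive problem

Each period $t=1,\dots,T$ has a demand $d_t$, a setup cost $s_t$, a unit production cost $v_t$, holding and backorder rates $h_t$ and $b_t$, and a capacity $C_t$. All data are nonnegative rationals written in binary, except that $C_t$ may be infinite. Let $D_t=d_1+\dots+d_t$.

The state is the cumulative good output, with $x_0=0$ and $x_t=x_{t-1}+\rho_tX_t$. Here $X_t\in[0,C_t]$ is the lot size and $\rho_t$ is the yield. The inventory and backorder cost is
$$c_t(x)=h_t(x-D_t)^++b_t(D_t-x)^+ .$$
A policy chooses $X_t$ as a function of $\rho_1,\dots,\rho_{t-1}$. For an uncertainty set $\mathcal U$, let
$$\mathrm{OPT}(\mathcal U)=\inf_{\text{policies}}\ \sup_{\rho\in\mathcal U}\ \sum_{t=1}^T\big(s_t\mathbf 1_{X_t>0}+v_tX_t+c_t(x_t)\big).$$
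This is the worst case of the total cost. The static model of Metzker et al. (2022) instead takes a separate worst case in each period.

### 3.2. The uncertainty sets

Write $\rho_t=\bar\rho_t+\hat\rho_tZ_t$ with $|Z_t|\le1$, where $[\bar\rho_t-\hat\rho_t,\bar\rho_t+\hat\rho_t]\subset(0,1]$. The *box* imposes nothing more. Let $0\le\Gamma_1\le\dots\le\Gamma_T\le T$. The *discrete budgeted set* allows, for each $t$, at most $\Gamma_t$ of $Z_1,\dots,Z_t$ to be nonzero. The *continuous budgeted set* $\mathcal U(\Gamma)$ requires $\sum_{\tau\le t}|Z_\tau|\le\Gamma_t$ for each $t$.

The inventory management problem $\mathrm{IM}(\rho^-,\rho^+)$ is the case with $s_t=v_t=0$, $C_t=\infty$ and $\mathcal U=[\rho^-,\rho^+]^T$.

### 3.3. Main results

**Theorem 3.1.** *Fix any rationals $0<\rho^-<\rho^+\le1$. Deciding whether the optimal value of an instance of $\mathrm{IM}(\rho^-,\rho^+)$ is at most a given rational is PSPACE-complete.*

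**Theorem 3.2.** *Given an instance of the adaptive LSP and a rational $\varepsilon\in(0,1]$, one can compute, in time polynomial in the input length and $1/\varepsilon$, a policy with the following guarantee.*

1. *If $\mathcal U$ is a box or a discrete budgeted set, its worst-case cost is at most $(1+\varepsilon)\,\mathrm{OPT}(\mathcal U)$.*
2. *If $\mathcal U=\mathcal U(\Gamma)$, its worst-case cost is at most $(1+\varepsilon)\,\mathrm{OPT}(\mathcal U(\Gamma+\varepsilon))$, where $\varepsilon$ is added to every $\Gamma_t$.*

## 4. Complexity of the inventory management problem

We first derive properties of the optimal policy. We then introduce programs that operate on convex functions, and show that they can be run by an inventory instance and can decide a PSPACE-complete game. Throughout this section and Appendices A to C,
$$\kappa=\frac{\rho^-}{\rho^+-\rho^-},\qquad q=\frac1{1+\kappa}.$$

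### 4.1. Properties of an optimal policy

Let $V_{T+1}=0$ and, for all real $x$,
$$G_t=c_t+V_{t+1},\qquad V_t(x)=\min_{X\ge0}\ \max_{\rho\in[\rho^-,\rho^+]}G_t(x+\rho X).\tag{1}$$
By induction, these functions are nonnegative, convex and piecewise linear. The maximum is attained at $\rho^-$ or $\rho^+$, and the minimum is attained. The optimal value is $V_1(0)$.

**Proposition 4.1.** *Let $\Lambda_t=\sum_{\tau\ge t}h_\tau$.*

*(a) All slopes of $V_t$ lie in $[-\Lambda_t/\kappa,\Lambda_t]$.*

*(b) If $y<z<y'$ and $G_t(z)\le\min\{G_t(y),G_t(y')\}$, then $V_t\big(y-\kappa(y'-y)\big)$ lies between $G_t(y)$ and $G_t(y')$.*

*(c) If $X$ is optimal in (1), then $V_t(x)=G_t(x+\rho^+X)$.*

*Proof.* (a) By induction, the slopes of $G_t$ are at most $\Lambda_t$. Using the same lot from a larger state gives the upper bound. From $x-\delta$, enlarge the lot that is optimal at $x$ by $\delta/\rho^-$. Every outcome then increases by an amount in $[0,\delta/\kappa]$, which gives the lower bound.

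(b) By convexity, $G_t$ is nonincreasing up to $y$ and nondecreasing from $y'$. From the given state, the lot $(y'-y)/(\rho^+-\rho^-)$ has extreme outcomes $y$ and $y'$. A smaller lot has an outcome below $y$, and a larger lot has one above $y'$.

(c) Otherwise $G_t(x+\rho^-X)>G_t(x+\rho^+X)$. A slightly larger lot lowers the first value by convexity and keeps it above the second by continuity. This contradicts optimality. □

**Proposition 4.2.** *The decision problem of Theorem 3.1 is in PSPACE.*

*Proof.* See Appendix A. □

### 4.2. Programs on convex functions

Proposition 4.1(b) shows that one period combines two distant parts of the value function. We organize this effect into two instructions. A *polygon* is a convex, piecewise linear, non-affine function on $\mathbb R$ with finitely many breakpoints. Its *end pieces* are the affine functions with which it agrees near $-\infty$ and near $+\infty$.

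**Definition 4.1 (Program).** A program starts from $f(x)=(-x)^+$ and applies a list of instructions of two kinds.

- **Sum** replaces $f$ by $x\mapsto w\sum_{j=1}^m\mu_jf(\mu_jx+\beta_j)+\ell(x)$, where $m\ge 1$, $w>0$, $\mu_j>0$ and $\ell$ is affine.
- **Inverse** replaces $f$ by $f^{-1}$. It is allowed only if all slopes of $f$ lie in $[-2,-1/2]$.

The program is *regular* if its parameters are rational and the $\mu_j$ within each Sum are distinct.

Both instructions map polygons to polygons.

**Proposition 4.3.** *Given a regular program with output $f$ and a rational $\eta\in(0,1]$, one can construct, in time polynomial in their binary length, an instance of $\mathrm{IM}(\rho^-,\rho^+)$ and a rational $c$ such that $|\mathrm{OPT}-c-f(0)|\le\eta$.*

*Proof.* See Appendix B. □

A *subset-sum game* consists of nonnegative integers $a_1,\dots,a_n$, with $n$ even, and an integer $a^*$. It is *won* if
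$$\forall e_n\,\exists e_{n-1}\cdots\forall e_2\,\exists e_1\in\{0,1\}:\quad\sum_ke_ka_k=a^* .$$
Deciding this is PSPACE-complete (Fearnley & Jurdziński, 2013, Lemma 2). Their players choose from pairs of integers. Subtracting the smaller member of each pair from the pair and from the target gives the form above.

**Proposition 4.4.** *Given a subset-sum game, one can construct in polynomial time a regular program with output $f$ and a rational $\delta\in(0,1]$ such that $f(0)\le-\delta$ if the game is won and $f(0)\ge\delta$ otherwise.*

*Proof.* See Appendix C. □

The program builds a polygon that follows the hyperbola $1/x$ and stores exponentially many truth values as small displacements of its edges. Averaging first the function and then its inverse evaluates a logical gate on exponentially many of these values at once.

### 4.3. Hardness and its consequences

*Proof of Theorem 3.1.* Membership is Proposition 4.2. For hardness, apply Proposition 4.4 and then Proposition 4.3 with $\eta=\delta/2$. We obtain $\mathrm{OPT}\le c-\delta/2$ if the game is won, and $\mathrm{OPT}\ge c+\delta/2$ otherwise. □

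**Corollary 4.5.** *Fix $\rho^-$ and $\rho^+$ as in Theorem 3.1.*

*(a) Unless NP = PSPACE, no polynomial-time algorithm maps each instance of $\mathrm{IM}(\rho^-,\rho^+)$ to a minimization MILP with the same optimal value.*

*(b) Given an instance, a period, a state and an integer $P$ in unary, computing a lot within $2^{-P}$ of an optimal lot in (1) is PSPACE-hard under polynomial-time Turing reductions.*

*Proof.* Part (a) holds because MILP feasibility is in NP. For (b), simulate the system with the computed lots and the yield $\rho^+$ in every period. By parts (a) and (c) of Proposition 4.1, the accumulated cost differs from OPT by at most $2^{-P}$ times a number of polynomial binary length. A polynomial $P$ therefore resolves the gap in the proof of Theorem 3.1. □

## 5. An approximation scheme for the adaptive LSP

With setups, the value functions are no longer convex, and in general they are not monotone either. We show that they become monotone once the unavoidable holding cost is removed. We then estimate the optimum within a factor $4T$ and round the recursion on that scale.

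To treat the three uncertainty sets together, we use the following game. We are given integers $0=N_0\le N_1\le\dots\le N_T$ and closed intervals $Y_{t,k}\subset(0,1]$ that contain $\bar\rho_t$, for $0\le k\le N_T$. The state before period $t$ is $(x,g)$, where the integer $g\in[0,N_{t-1}]$ is the budget already used. After the lot is chosen, the adversary reveals an integer *charge* $k\in[0,N_t-g]$ and a yield in $Y_{t,k}$, and $g$ increases by $k$. Let $V_t(x,g)$ be the value function, and let $\mathrm{OPT}'=V_1(0,0)$.

### 5.1. Structure of the value function

Cumulative output never decreases. From state $x$, the holding cost in periods $t,\dots,T$ is therefore at least
$$E_t(x)=\sum_{\tau\ge t}h_\tau(x-D_\tau)^+ .$$
For a function $W$ with values in $[0,\infty]$, define
$$Q_t[W](x,g,X)=s_t\mathbf 1_{X>0}+v_tX+\sup_{\substack{0\le k\le N_t-g\\ y\in x+Y_{t,k}X}}\Big\{E_t(y)-E_t(x)+b_t(D_t-y)^++W(y,g+k)\Big\}.$$
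The functions $W_t=V_t-E_t$ satisfy $W_{T+1}=0$ and $W_t=\inf_XQ_t[W_{t+1}]$. Moreover, $W_1(0,0)=\mathrm{OPT}'$.

**Proposition 5.1.** *Let $W$ be nonincreasing in its first argument. For $x'\ge x$, let $X'=\big(X-(x'-x)/\bar\rho_t\big)^+$. Then $Q_t[W](x',g,X')\le Q_t[W](x,g,X)$.*

*Proof.* Since $X'\le X$, the setup and production costs do not increase.

Suppose that $x'\le x+\bar\rho_tX$. The two lots then have the same nominal outcome, so $x'+Y_{t,k}X'\subseteq x+Y_{t,k}X$ for every $k$. As $E_t(x')\ge E_t(x)$, the claim follows.

Otherwise $X'=0$, and for each $k$ the expression in braces is $b_t(D_t-x')^++W(x',g+k)$. This is at most the expression for $(x,X)$ at the same $k$ and at $y=x+\bar\rho_tX$, because $x\le y<x'$. □

We will use the following consequence of backward induction. Suppose that nonnegative functions $\widetilde W_t$ and a policy satisfy
$$Q_t[\widetilde W_{t+1}]\big(x,g,X_t(x,g)\big)\le\widetilde W_t(x,g)\quad\text{for all } t,\ g \text{ and } x\ge0.\tag{2}$$
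Then the policy costs at most $E_t(x)+\widetilde W_t(x,g)$ from state $(x,g)$. Its total worst-case cost is thus at most $\widetilde W_1(0,0)$.

**Proposition 5.2.** *In time polynomial in the input length and $N_T$, one can compute $\Theta\le\mathrm{OPT}'$ and a policy of worst-case cost at most $4T\Theta$.*

*Proof.* Use variables $\Theta\ge0$, $z_{t,g}\ge0$ for $t\le T+1$, and $X_{t,g}\in[0,C_t]$ for $t\le T$, with $z_{1,0}=0$. For every admissible $k$ and each endpoint $y$ of $z_{t,g}+Y_{t,k}X_{t,g}$, require
$$y\ge z_{t+1,g+k},\qquad b_t(D_t-y)\le\Theta,\qquad E_t(y)\le\Theta,\qquad v_tX_{t,g}\le\Theta .$$
Require also that $X_{t,g}=0$ whenever $s_t>\Theta$, and minimize $\Theta$. Since $E_t$ is convex and piecewise linear, this takes $T+1$ linear programs. For each $\sigma\in\{0,s_1,\dots,s_T\}$, we impose $\Theta\ge\sigma$ and forbid production where $s_t>\sigma$.

Take any policy of worst-case cost $\Theta'$. Restrict the adversary to endpoints of the intervals, which gives a finite tree. Let $z_{t,g}$ be the smallest output at a node with period $t$ and used budget $g$, and let $X_{t,g}$ be the lot at that node. These values are feasible with $\Theta'$. Hence $\Theta\le\mathrm{OPT}'$.

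Conversely, take an optimal solution. Put $\widetilde W_t(x,g)=4(T-t+1)\Theta$ for $x\ge z_{t,g}$, and $\widetilde W_t(x,g)=\infty$ otherwise. The lot $X_{t,g}$ satisfies (2) at $z_{t,g}$. Proposition 5.1 provides a lot that satisfies (2) at every larger state. □

### 5.2. The dynamic program

If $\Theta=0$, the policy of Proposition 5.2 is optimal. Otherwise, set
$$\Delta=\varepsilon\Theta/T,\qquad I=\lceil4T^2/\varepsilon\rceil+T+1,\qquad\widehat W_{T+1}=0 .$$
For $t=T,\dots,1$, each $g$ and $i=0,\dots,I$, compute the threshold
$$z_{t,g,i}=\min\big\{x\ge0:\ Q_t[\widehat W_{t+1}](x,g,X)\le i\Delta\text{ for some }X\in[0,C_t]\big\}\tag{3}$$
and a corresponding lot $X_{t,g,i}$. Then define
$$\widehat W_t(x,g)=\min\{i\Delta:\ z_{t,g,i}\le x\},\qquad\min\emptyset=\infty .$$
In state $(x,g)$, the policy takes the least $i$ with $z_{t,g,i}\le x$ and produces
$$\big(X_{t,g,i}-(x-z_{t,g,i})/\bar\rho_t\big)^+ .\tag{4}$$
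It produces nothing if there is no such $i$. Between consecutive thresholds, (4) is a linear inflation rule.

**Proposition 5.3.** *The minima in (3) exist. All thresholds and lots can be computed exactly in time polynomial in the input length, $N_T$ and $1/\varepsilon$.*

*Proof.* See Appendix D. □

*Proof of Theorem 3.2.* Each $\widehat W_t$ is nonincreasing in $x$. By Proposition 5.1, policy (4) satisfies (2) with these functions, so it costs at most $\widehat W_1(0,0)$. We claim that
$$\widehat W_t(x,g)\le W_t(x,g)+(T-t+1)\Delta\tag{5}$$
whenever the right side is less than $I\Delta$.

The claim is trivial for $t=T+1$. For $t\le T$, choose $X$ with $Q_t[W_{t+1}](x,g,X)\le W_t(x,g)+\eta$, where $\eta>0$ is small. Every successor state has $W_{t+1}\le W_t(x,g)+\eta$, so the induction hypothesis applies to it. Therefore
$$Q_t[\widehat W_{t+1}](x,g,X)\le W_t(x,g)+\eta+(T-t)\Delta .$$
Rounding up to a multiple of $\Delta$ and letting $\eta\to0$ proves (5).

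Since $\mathrm{OPT}'\le4T\Theta$, (5) applies at the initial state. The policy costs at most $\mathrm{OPT}'+\varepsilon\Theta\le(1+\varepsilon)\mathrm{OPT}'$.

It remains to choose the game.

- For the box, take $N_t=0$ and let $Y_{t,0}$ be the whole yield interval.
- For the discrete budget, take $N_t=\lfloor\Gamma_t\rfloor$ and $Y_{t,0}=\{\bar\rho_t\}$, and let $Y_{t,k}$ be the whole interval for $k\ge1$. A scenario is played with the charges $\mathbf 1_{Z_t\ne0}$.
- For the continuous budget, let $n=\lceil T/\varepsilon\rceil$ and $N_t=\lfloor n\Gamma_t\rfloor$. Let $Y_{t,k}$ correspond to $|Z_t|\le\min\{1,(k+1)/n\}$. A scenario is played with the charges $\lfloor n|Z_t|\rfloor$.

We take $Z_t=0$ when $\hat\rho_t=0$. In each case every scenario gives a legal play, so the policy costs at most $(1+\varepsilon)\mathrm{OPT}'$ on $\mathcal U$. The yields of every legal play lie in $\mathcal U$ in the first two cases, and in $\mathcal U(\Gamma+\varepsilon)$ in the third. Hence $\mathrm{OPT}'$ is at most the optimum stated in the theorem. □

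## 6. Conclusion

For one item with time-varying demands and costs, any fixed nondegenerate rational yield interval makes exact adaptive planning PSPACE-hard, even without setups. Under box and discrete budgeted uncertainty, however, a policy within $1+\varepsilon$ of the optimum can be computed in fully polynomial time, even with setups and capacities.

The reduction does not cover stationary cost rates, and the exact complexity of that case remains open. We also do not know whether the extra budget in Theorem 3.2(2) can be removed. The scheme has not been tested numerically.

# Appendices

## Appendix A. Proof of Proposition 4.2

If $G_t$ is nondecreasing, then $V_t=G_t$. If it is nonincreasing, then $V_t$ is the constant $\min G_t$. Otherwise, each nonempty sublevel set $\{G_t\le\lambda\}$ is a bounded interval $[y,y']$. Now $V_t(x)\le\lambda$ if and only if some $X\ge0$ satisfies $y\le x+\rho^-X$ and $x+\rho^+X\le y'$. This gives
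$$\{V_t\le\lambda\}=[\,y-\kappa(y'-y),\ y'\,].$$
Hence every vertex of the graph of $V_t$ lies at the height of a vertex of $G_t$, with at most two at each height.

Represent each function by its sorted vertices and its end pieces, using unreduced fractions. One period changes the number of vertices from $n$ to at most $2(n+1)$. Each new number is obtained by a bounded number of arithmetic operations on old numbers and input data. For an input of length $L$, every representation therefore has length at most $2^{O(T)}L$.

One period can be processed in space logarithmic in this length, since it requires only comparisons, sorting and arithmetic on fractions. We compose the $T$ transformations by recomputing each intermediate bit when it is needed. This uses polynomial space, and so does the final comparison of $V_1(0)$ with the given rational. □

## Appendix B. Proof of Proposition 4.3

We build the instance backwards in time, by placing new periods in front of it. Its *value function* is $V=V_1$, defined on all of $\mathbb R$. In intermediate steps, the cumulative demands may be any nondecreasing sequence of rationals.

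For $w,\alpha>0$ and any $\beta$, the function $wV(\alpha x+\beta)$ is again a value function. Its instance has cumulative demands $(D_t-\beta)/\alpha$ and rates $w\alpha h_t$ and $w\alpha b_t$. We call this a *change of units*.

An instance *carries $f$ on an interval with error $\varepsilon$* if $D_1\ge0$ and we know rationals $a$ and $c$ such that
$$|V(x)-f(x)-ax-c|\le\varepsilon$$
on that interval. Adding a known affine function to $f$ does not affect this property. All parameters below are rational, and $\varepsilon>0$. Every polygon comes with its end pieces and a Lipschitz bound.

### B.1. Reflected sums with geometric weights

**Lemma B.1.** *Let $Z,L,\mu_1,\dots,\mu_m>0$, and let the polygon $f$ be affine on $(-\infty,-Z]$. Put*
$$f^\sharp(x)=\sum_{j=1}^mq^j\mu_jf\big(-Z+\mu_j(x+Z)\big).$$
*Suppose that an instance carries $f$ with error $\varepsilon$ on $[-Z-(L+1),\,-Z+(L+1)\max_j\mu_j]$. By adding $m$ periods and changing units, we obtain an instance that carries $x\mapsto f^\sharp(-x)$ on $[Z-L,Z]$. Its error is $2\varepsilon\big(1/\kappa+\sum_jq^j\mu_j\big)$, and its coefficient $a$ is at most $-1$.*

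*Proof.* Move the origin to $-Z$ and write $F(y)=f(y-Z)$. On the translated interval, the value function $U_0$ is within $\varepsilon$ of $F(y)+ay+c$, for known $a$ and $c$. Put $H_0=-a$, $\omega_0=1$, $A_0(u)=F(-u)$ and $B_j(u)=F(\mu_ju)$. Define
$$\omega_j=(1+\kappa)\omega_{j-1}+\kappa\mu_j,\qquad\omega_jA_j=(1+\kappa)\omega_{j-1}A_{j-1}+\kappa\mu_jB_j .\tag{6}$$
All $A_j$ and $B_j$ equal $F(0)$ at $0$. Let $K\ge1$ be a common Lipschitz bound for $A_0,B_1,\dots,B_m$. By (6), it is also one for every $A_j$.

The $j$-th added period has cumulative demand $0$ and backorder rate $(H_j-H_{j-1})/\omega_{j-1}$. Its holding rate is $H_1/\mu_1-a$ for $j=1$, and $H_j/\mu_j-H_{j-1}/\mu_{j-1}$ for $j>1$. Here $H_j$ is the least power of two such that

- both rates are at least $\max\{1,1/\kappa\}$ times the sum of the holding rates already in the instance, and
- $H_j\ge\kappa+4mK(L+1)(1+K/\varepsilon)$.

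Let $U_j$ be the new value function, and let $G$ be $U_{j-1}$ plus the cost of the new period. We prove by induction that
$$|U_j(-\omega_ju)-c-H_ju-A_j(u)|\le(1+j/m)\varepsilon\quad\text{for }0\le u\le L+1-j/m.\tag{7}$$
This holds for $j=0$.

By Proposition 4.1(a), $G$ is minimized at $0$, so $U_j=G$ on $[0,\infty)$. The same was true at the earlier steps. Consequently, $G(\mu_ju)$ is within $\varepsilon$ of $c+H_ju+B_j(u)$ for $0\le u\le L+1$. By the induction hypothesis, $G(-\omega_{j-1}u)$ is within $(1+(j-1)/m)\varepsilon$ of $c+H_ju+A_{j-1}(u)$ for $0\le u\le L+1-(j-1)/m$.

For $u>0$ in the range of (7), let
$$u^-=u+\frac{A_j(u)-A_{j-1}(u)}{H_j},\qquad u^+=u+\frac{A_j(u)-B_j(u)}{H_j}.$$
Then $|u^\pm-u|\le2Ku/H_j\le\min\{u/2,\,1/m,\,\varepsilon/(mK)\}$. Put $y=-\omega_{j-1}u^-<0$ and $y'=\mu_ju^+>0$. Both $G(y)$ and $G(y')$ are within $(1+j/m)\varepsilon$ of $c+H_ju+A_j(u)$. By (6), $y-\kappa(y'-y)=-\omega_ju$. Proposition 4.1(b) with $z=0$ gives (7), and the case $u=0$ follows by continuity.

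Unrolling (6) gives
$$q^m\omega_m=1+\kappa\sum_jq^j\mu_j,\qquad q^m\omega_mA_m(u)=F(-u)+\kappa f^\sharp(u-Z).$$
The term $F(-u)$ is a known affine function for $u\ge0$. Take $(q^m\omega_m/\kappa)\,U_m(\omega_m(x-Z))$ as the new value function, and put $u=Z-x$ in (7). The first cumulative demand is $Z$, the error is as stated, and the linear coefficient is at most $(K-H_m)/\kappa\le-1$. □

We call the following special case *reflection*. Let $R\ge1$, and let the breakpoints of $f$ lie in $[-R,R]$. Take $m=\mu_1=1$, $Z=R$ and $L=2R$, and divide the costs by $q$. An instance that carries $f$ on $[-4R,4R]$ becomes one that carries $f(-x)$ on $[-R,R]$, with $a\le-1$. The error grows by a factor that depends only on $\kappa$.

### B.2. The Sum instruction

**Lemma B.2.** *Let $g$ be obtained from $f$ by a Sum with distinct $\mu_j$. Let $R\ge1$ bound the absolute values of the $\beta_j$ and of the breakpoints of $f$. By adding $2m$ periods and changing units, an instance that carries $f$ on $[-CR,CR]$ with error $\varepsilon$ becomes one that carries $g$ on $[-R,R]$ with error $C\varepsilon$. Here $C$ is computable in polynomial time from $w$ and the $\mu_j$ alone.*

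*Proof.* Let $\mu^*=\max\{1,\mu_1,\dots,\mu_m\}$. Let $\mu_*$ be the least of $1$, the $\mu_j$ and the $|\mu_j-\mu_k|$ for $j\ne k$. Set
$$Z=\frac{16(\mu^*)^2R}{\mu_*},\qquad\alpha_j=\frac{1+\mu_j}2+\frac{\beta_j}{2Z},\qquad\alpha'_j=\frac{\mu_j}{\alpha_j}.$$
Then $\alpha_j\in[1/2,2\mu^*]$. From $2Z\alpha_j=Z+\mu_jZ+\beta_j$ we obtain
$$Z+R<2Z\alpha_j,\qquad\alpha'_j(Z+R+1)\le2Z.\tag{8}$$

Apply Lemma B.1 with the factors $\alpha_1,\dots,\alpha_m$ and $L=3Z+R+1$. The result carries $f^\sharp(-x)$ on $[-2Z-R-1,Z]$. By the first inequality of (8), this function is affine on $(-\infty,-Z]$. By the second, we may apply Lemma B.1 to it with the factors $\alpha'_m,\dots,\alpha'_1$, in this order, and $L=Z+R$. The new instance carries, on $[-R,Z]$, the function
$$\sum_{j,k}q^{m+1+j-k}\alpha_j\alpha'_k\,f\big(-Z+\alpha_j(2Z-\alpha'_k(Z-x))\big).$$
The argument of $f$ equals
$$\frac{Z(\alpha_j-\alpha_k)+\alpha_j(\mu_kx+\beta_k)}{\alpha_k}.$$
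The terms with $j=k$ therefore sum to $q^{m+1}\sum_k\mu_kf(\mu_kx+\beta_k)$.

For $j\ne k$ and $|x|\le R$, we have
$$|Z(\alpha_j-\alpha_k)|\ge7(\mu^*)^2R>\alpha_j|\mu_kx+\beta_k|+\alpha_kR .$$
The argument thus stays on one side of all breakpoints of $f$, and the term is a known affine function on $[-R,R]$. Multiplying the costs by $w/q^{m+1}$ completes the construction. The bounds on the interval and on the error follow from Lemma B.1. □

### B.3. The Inverse instruction

**Lemma B.3.** *Let the polygon $f$ have all its slopes in $[-2,-1/2]$. Let $R\ge1$ bound $|f(0)|$ and the absolute values of its breakpoints. By adding seven periods and changing units, an instance that carries $f$ on $[-CR,CR]$ with error $\varepsilon\le1/C$ becomes one that carries $f^{-1}$ on $[-R,R]$ with error $C\varepsilon$. Here $C$ is computable in polynomial time from the two end slopes of $f$ alone.*

*Proof.* The breakpoints of $f^{-1}$ lie in $[-3R,3R]$. By reflection, it suffices to carry $f^{-1}(-x)$ on $[-12R,12R]$. We rename $12R$ as $R$. Implied constants below depend only on $\kappa$ and the end slopes, and have polynomial binary length.

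Let $\sigma_-<\sigma_+$ be the end slopes. Choose a positive rational $\mu\ne1$ of polynomial length such that
$$\tau=\sigma_++\mu^2(\sigma_+-\sigma_-)\quad\text{satisfies}\quad\theta:=\kappa\tau\in[1/8,1/4].$$
Necessarily $\mu>1/2$. Let $\ell$ be the left end piece of $f$. For a large $Z$, define
$$F(x)=f(x)+\mu\,(f-\ell)\big(\mu(x-Z)\big).$$
Then $F=f$ on $(-\infty,Z-2R]$, and $F(x)=\tau x+e$ on $[Z+2R,\infty)$ for a known $e$. Since $F(Z+2R)\le-Z/2+O(R)$, we have
$$e\le-(\tau+1/2)Z+O(R),\qquad|e|=O(Z).$$

Let $S=(2R-e)/(\tau+\theta)$. For $|u|\le R$, put
$$x'=f^{-1}(u),\qquad\lambda=u+\theta x',\qquad x''=\frac{\lambda-e}{\tau+\theta}.$$
Then $|x'|\le4R$, $|\lambda|\le2R$ and $0\le S-x''=O(R)$. Because $\theta\le1/4$, we can choose $Z=O(R)$ with $Z>6R$ such that, for all these $u$,
$$x''\ge Z+2R,\qquad F(Z-2R)+\theta(Z-2R)\le\lambda-2,\qquad\kappa(x''-x')\ge S-x''.\tag{9}$$
The function $F(x)+\theta x$ takes the value $\lambda$ at both $x'$ and $x''$.

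Apply Lemma B.2 with $\max\{4S,\mu Z\}$ in place of $R$, and then reflect. We obtain an instance that carries $F(-x)$ on $[-S,S]$, with $a\le-1$ and error $\varepsilon'=O(\varepsilon)$. For $C$ large enough, $\varepsilon'\le1$.

Add a period with cumulative demand $-S$, backorder rate $0$ and holding rate $-a-\theta>0$. For $|x|\le S$, its function $G$ satisfies
$$|G(-x)-F(x)-\theta x-c'|\le\varepsilon'$$
for a known $c'$. By (9), Proposition 4.1(b) applies with $y=-x''$, $z=-(Z-2R)$ and $y'=-x'$. Since $\tau+\theta=(1+\kappa)\tau$,
$$y-\kappa(y'-y)=-\frac{\lambda-e}\tau+\kappa x'=\frac{e-u}\tau .$$
The new value function $V$ therefore satisfies
$$\big|V\big((e-u)/\tau\big)-c'-u-\theta f^{-1}(u)\big|\le\varepsilon'.$$
Change units to $\theta^{-1}V((e+x)/\tau)$. The first cumulative demand becomes $-S\tau-e$. This is nonnegative by the last inequality of (9) at $u=0$. The instance thus carries $f^{-1}(-x)$ on $[-R,R]$. □

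### B.4. Assembling the instance

Let $f_0,\dots,f_J$ be the successive polygons of the program. Each instruction acts linearly on the homogeneous coordinates of the two end lines, so all end pieces can be computed in polynomial time.

Consider a common bound, at least $1$, on the Lipschitz constant, the value at $0$ and the breakpoints of a polygon, all in absolute value. One instruction multiplies it by at most a number of polynomial length that depends only on that instruction. We can therefore compute one $K$ of polynomial length that bounds these quantities for every $f_k$, and also bounds every $|\beta_j|$. Let $C\ge1$ bound the constants of Lemmas B.2 and B.3 over all instructions.

A single period with $D_1=0$ and $h_1=b_1=1$ has the value function
$$x+\Big(1+\frac1{1+2\kappa}\Big)(-x)^+ .$$
After scaling, it carries $f_0$ exactly. By the two lemmas, we successively carry $f_k$ on $[-C^{J-k}K,\,C^{J-k}K]$ with error $\eta\,C^{k-J}$. The last instance has nonnegative demands and rates, and it satisfies $|V(0)-f_J(0)-c|\le\eta$.

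It remains to bound the size of the numbers. The quantities $Z,L,S,\alpha_j,\omega_j,\mu,\tau,e$ and the changes of units depend only on the program, $K$, $C$ and $\eta$. They have polynomial length. Let $M$ be the largest of $1$, the current $|a|$, the latest $H_j$ and the sum of the holding rates. Each step multiplies $M$ by at most a number of polynomial length that does not depend on $M$. Hence all the integers $H_j$ have polynomial length. Every other number is obtained from these by polynomially many affine operations with coefficients of polynomial length. The construction therefore takes polynomial time. □

## Appendix C. Proof of Proposition 4.4

We first give a program with real parameters, in which the $\mu_j$ may repeat. Section C.4 checks that its inversions are allowed and makes it regular.

### C.1. The game as a word

Encode true by $1$ and false by $-1$. Let $\Phi_0(i)=-1$ if $i=a^*$, and $\Phi_0(i)=1$ otherwise. Define
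$$\Phi_k(i)=\mathrm{NAND}\big(\Phi_{k-1}(i),\Phi_{k-1}(i+a_k)\big).$$
Since $n$ is even, the game is won exactly when $\Phi_n(0)=-1$. For $x,y\in\{\pm1\}$,
$$\mathrm{NAND}(x,y)=|x-y+1|+|x-2|-3,\qquad-\mathrm{NAND}(x,y)=|x+y+1|+|1|-3.\tag{10}$$
Every absolute value in (10) equals $1$ or $3$.

Let $\nu$ be a small power of $1/2$, to be fixed in C.4. Put
$$\gamma=\nu^2,\qquad\delta_k=\nu^3(\gamma/12)^k,\qquad M_k=24^k\Big(1+\sum_ja_j\Big),\qquad N=M_n .$$

The *letters* are a symbol $\star$ and the numbers $0,\pm\delta_k,\pm2\delta_k,-9\delta_{k+1}$ for $0\le k<n$. Each letter has a *shape*. A number $\sigma$ has the shape $\chi_\sigma(\xi)=\sigma-\xi$. The symbol $\star$ has the convex shape
$$\chi_\star(\xi)=\begin{cases}-\big(1-\frac{4\gamma}{1+\gamma}\big)\xi,&\xi\ge0,\\[2pt]-\big(1+\frac{4\gamma}{1-\gamma}\big)\xi,&\xi\le0.\end{cases}$$

We define words $P_k^{1}$ and $P_k^{-1}$ of length $M_k$, with positions numbered from $0$. Position $i$ of $P_0^{\pm1}$ holds $\pm\delta_0\Phi_0(i)$. For $k\ge1$, let $\langle\sigma\rangle$ denote $M_{k-1}$ copies of the letter $\sigma$, and let $P_{k-1}^0=\langle0\rangle$. Set
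$$B(\alpha,\beta,\lambda)=P_{k-1}^{\alpha}\,P_{k-1}^{\beta}\,\langle\lambda\delta_{k-1}\rangle\,\langle\star\rangle\;P_{k-1}^{-\alpha}\,P_{k-1}^{-\beta}\,\langle-\lambda\delta_{k-1}\rangle\,\langle\star\rangle,$$
$$P_k^{1}=B(1,-1,1)\,B(1,0,-2)\,\langle-9\delta_k\rangle^8,\qquad P_k^{-1}=B(1,1,1)\,B(0,0,1)\,\langle-9\delta_k\rangle^8 .$$
Write $P_n^1=w_0w_1\cdots w_{N-1}$.

### C.2. Evaluating the word

Let $r=(1+\nu)^2$. For a function $f$ and an integer $i$, define
$$S^if(x)=r^if(r^ix),\qquad f^{[i]}(\xi)=r^if\big(r^i(1+\xi)\big)-1 .$$
Thus $f^{[i]}$ describes $f$ near the point $(r^i,r^{-i})$ of the hyperbola. The map $f\mapsto f^{[i]}$ commutes with averages, and
$$(S^jf)^{[i]}=f^{[i+j]},\qquad(f^{-1})^{[-i]}=(f^{[i]})^{-1}.\tag{11}$$

Section C.3 constructs a polygon $F_0$ such that
$$F_0^{[i]}(\xi)=\chi_{w_i}(\xi)\quad\text{for }|\xi|\le2\delta_0\text{ and }0\le i<N.\tag{12}$$
For $k=1,\dots,n$, with $M=M_{k-1}$, five instructions then compute
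$$\begin{aligned}F'&=\tfrac14\big(F_{k-1}+S^{M+a_k}F_{k-1}+S^{2M}F_{k-1}+S^{3M}F_{k-1}\big),\\F''&=\Big(\tfrac12\big((F')^{-1}+S^{-4M}(F')^{-1}\big)\Big)^{-1},\\F_k&=\tfrac13\big(F''+S^{8M}F''+S^{16M}F''\big).\end{aligned}$$
By (11), the inverse of $(F'')^{[j]}$ is the average of the inverses of $(F')^{[j]}$ and $(F')^{[j+4M]}$.

**Lemma C.1.** *Let $0\le i\le\sum_{j>k}a_j$.*

*(a) If one letter $\sigma$ fills the positions $p,\dots,p+M_k-1$ of $P_n^1$, then $F_k^{[p+i]}(\xi)=\chi_\sigma(\xi)$ for $|\xi|\le2\delta_0$.*

*(b) If $P_k^{\pm1}$ occurs in $P_n^1$ from position $p$, then $F_k^{[p+i]}(\xi)=\pm\delta_k\Phi_k(i)-\xi$ for $|\xi|\le2\delta_k$.*

*Proof.* For $k=0$, this is (12). For $k\ge1$, divide the occurrence into 24 blocks of length $M$. The function $F_k^{[p+i]}$ depends on one position in each block, at offset $i$ or $i+a_k$. The induction hypothesis covers these offsets.

If decreasing functions share a piece of their graphs, then their average shares it too, and so does the inverse of the average of their inverses. This proves (a).

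For (b), consider a factor $B(\alpha,\beta,\lambda)$ that starts at $p'$. Put $j=p'+i$ and
$$\zeta=\alpha\Phi_{k-1}(i)+\beta\Phi_{k-1}(i+a_k)+\lambda,\qquad\sigma=\delta_{k-1}\zeta/4 .$$
Then $|\zeta|\in\{1,3\}$. For $|\xi|\le2\delta_{k-1}$, averaging three lines and $\chi_\star$ gives
$$(F')^{[j]}(\xi)=\sigma-\frac{\xi}{1+\gamma\operatorname{sgn}\xi},\qquad(F')^{[j+4M]}(\xi)=-\sigma-\frac{\xi}{1+\gamma\operatorname{sgn}\xi}.$$
For $|u|\le|\sigma|$, the inverses of these two functions take the values
$$(\sigma-u)+\gamma|\sigma-u|\qquad\text{and}\qquad(-\sigma-u)+\gamma|\sigma+u| .$$
Both values lie in the range where the formulas hold, because $2(1+\gamma)|\sigma|\le2\delta_{k-1}$. Their average is $\gamma|\sigma|-u$. Inverting it gives
$$(F'')^{[j]}(\xi)=\gamma|\sigma|-\xi=3\delta_k|\zeta|-\xi\quad\text{for }|\xi|\le(1-\gamma)|\sigma| .$$
This range contains $|\xi|\le2\delta_k$.

As in (a), the last eight blocks contribute $-9\delta_k-\xi$. Let $\zeta_1$ and $\zeta_2$ belong to the two factors $B$. The final average is $\delta_k(|\zeta_1|+|\zeta_2|-3)-\xi$, and (10) completes the proof. □

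The last instruction outputs $f(x)=F_n(x+1)-1$. Lemma C.1(b) gives
$$f(0)=\delta_n\Phi_n(0).\tag{13}$$

### C.3. Writing the word with Sum instructions

Let $\vartheta=1+\nu$, so that $r=\vartheta^2$. Let $\ell_p(x)=2/p-x/p^2$ be the tangent to $1/x$ at $p$. For a letter $\sigma$, define
$$L_\sigma(x)=\max\big\{\ell_{1/\vartheta}(x),\ 1+\chi_\sigma(x-1),\ \ell_\vartheta(x)\big\}.$$
We have $1/x-\ell_p(x)=(x-p)^2/(xp^2)$. At each of the points $1/\vartheta$, $1$ and $\vartheta$, the tangent at that point therefore exceeds the other two tangents by at least $\nu^2/2$. The middle term of $L_\sigma$ is within $O(\nu^3)$ of $\ell_1$ on $[1/\vartheta,\vartheta]$. Its slopes are $-1+O(\nu^2)$, whereas $\ell_{\vartheta^{\pm1}}$ has slope $-1\pm2\nu+O(\nu^2)$.

Hence, for $\nu$ below an absolute constant, $L_\sigma$ equals its first term for $x\le1/\vartheta$, its middle term for $|x-1|\le2\delta_0$, and its last term for $x\ge\vartheta$.

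Put $\psi_\sigma=L_\sigma-\ell_\vartheta$. For a word $U=u_0u_1\cdots$, put $\psi_U=\sum_iS^{-i}\psi_{u_i}$. Since $S^{-i}\ell_p=\ell_{pr^i}$, a telescoping sum shows that
$$\psi_{P_n^1}+\ell_{r^N/\vartheta}=S^{-i}L_{w_i}\quad\text{on }[r^i/\vartheta,\ r^i\vartheta],\qquad0\le i<N.\tag{14}$$
We will have $r^N\le2$. Thus (12) holds for any $F_0$ that agrees with the left side of (14) on $[-2,2]$.

Let $g_0(x)=5\nu(-x)^+$. Each $\psi_\sigma$ is a sum of at most three functions $\pi(p-x)^+$, with $0<\pi\le5\nu$ and $p\in[0,2]$. Such a function equals $\mu g_0(\mu x-\mu p)$ for $\mu=\sqrt{\pi/(5\nu)}$. Moreover,
$$\psi_{UU'}=\psi_U+S^{-|U|}\psi_{U'} .$$

Runs of one letter can be built by repeated doubling. Each $P_0^{\pm1}$ consists of at most three runs, and each later $P_k^{\pm1}$ consists of 24 blocks. We therefore obtain a list $g_0,g_1,\dots,g_J=\psi_{P_n^1}$ with the following properties.

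- $J$ is polynomial in the size of the game and does not depend on $\nu$.
- For $i\ge1$, $g_i$ is a sum of at most three terms $\mu g_j(\mu x+\beta)$ with $j<i$, $0<\mu\le1$ and $|\beta|\le2$.
- All breakpoints lie in $[0,2]$.

A program holds only one function, so we store the $g_j$ side by side. Let $R_i=4(2J+4)^{J-i}$ and
$$\Psi_i(x)=\sum_{j\le i}g_j(x-jR_i).$$
We maintain that the current polygon equals $\Psi_i$ on $[-R_i,(i+1)R_i]$. One Sum achieves this for $i=0$.

Suppose that it holds for $i$. For $|x|\le R_i/2$ and $j\le i$, the difference $\Psi_i(x+jR_i)-g_j(x)$ is affine, and it is determined by the end pieces of $g_0,\dots,g_i$. On $[-R_{i+1},(i+2)R_{i+1}]$, the function $\Psi_{i+1}$ is a sum of at most $J+3$ terms $\mu g_j(\mu x+\beta')$ with $j\le i$. Their arguments have absolute value at most $(J+2)R_{i+1}=R_i/2$. Hence one Sum produces $\Psi_{i+1}$ on this interval. It has $w=1$ and at most $J+3$ terms, all with $\mu\le1$.

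After step $J$, a translation by $JR_J$ and an affine correction give a polygon $F_0$ that agrees with the left side of (14) on $[-2,2]$.

### C.4. Slopes and rounding

Choose $\nu$ of polynomial length, below the absolute constant of C.3, such that
$$5\nu(J+3)^J\le1/4,\qquad\nu\le1/(20N).$$
Then $r^{2N}\le5/4$.

The two end slopes of $g_0$ differ by $5\nu$. Each storage step multiplies this difference by $\sum_j\mu_j^2\le J+3$. Since $F_0$ has slope $-1$ at $x=1$, all its slopes lie in $[-4/3,-3/4]$.

A range of the form $[-\lambda,-1/\lambda]$ is preserved by inversion. An average of shifts $S^j$ with $|j|\le j_0$ multiplies $\lambda$ by at most $r^{2j_0}$. Over all of C.2, the values $j_0$ add up to $\sum_k23M_{k-1}\le N$. Thus all slopes in C.2 lie in $[-5/3,-3/5]$, and every inversion is allowed.

Below, "poly" denotes a polynomial in the size of the game. All parameters have absolute value at most $2^{\mathrm{poly}}$, and all $w$ and $\mu_j$ are at least $2^{-\mathrm{poly}}$. They can be approximated to $P$ bits in time polynomial in $P$ and the size of the game. Indeed, the powers of $r$ lie in $[1/2,2]$ and are obtained by repeated squaring. The square roots have rational arguments of polynomial length. The end pieces of the $g_j$ satisfy a linear recursion with bounded coefficients.

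Replace every parameter by a rational within $2^{-P}$ of it, keeping the $w$ and $\mu_j$ positive and making the $\mu_j$ within each Sum distinct. Let $\|f\|=\sup_x|f(x)|/(1+|x|)$. Let $f$ and $\tilde f$ be corresponding polygons of the exact and the rounded program. The exact polygons have norms and Lipschitz constants at most $2^{\mathrm{poly}}$. A Sum therefore turns an error $\|f-\tilde f\|=\epsilon$ into an error of at most $2^{\mathrm{poly}}(\epsilon+2^{-P})$.

Before an Inverse, suppose that $\epsilon\le1/10$. The end slopes of $\tilde f$ are within $\epsilon$ of those of $f$. By convexity, all slopes of $\tilde f$ then lie in $[-2,-1/2]$, so the instruction is allowed. With $x=f^{-1}(y)$,
$$|\tilde f^{-1}(y)-f^{-1}(y)|\le2|\tilde f(x)-f(x)|,$$
so the new error is at most $2^{\mathrm{poly}}\epsilon$.

There are polynomially many instructions. A polynomial $P$ thus keeps all errors below $\min\{1/10,\delta_n/2\}$. By (13), the rounded program proves the proposition with $\delta=\delta_n/2$. □

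## Appendix D. Proof of Proposition 5.3

By backward induction, $x=D_T$ and $X=0$ give $Q_t[\widehat W_{t+1}]=0$. The set in (3) is therefore nonempty, and its infimum lies in $[0,D_T]$.

Fix $t$, $g$ and $i$, and write $Q=Q_t[\widehat W_{t+1}]$. In the $(x,X)$-plane, draw the lines $x=0$, $X=0$ and, if the capacity is finite, $X=C_t$. Draw also every line $x+\rho X=z$, where $\rho$ is $0$ or an endpoint of some $Y_{t,k}$, and $z$ is some $D_\tau$ or a threshold of period $t+1$. These lines divide the feasible region into polynomially many relatively open cells.

On a subinterval of $x+Y_{t,k}X$ where $\widehat W_{t+1}(\cdot,g+k)$ is constant, the expression defining $Q$ is convex in $y$. Its supremum is then its value or its limit at an endpoint, and each endpoint is either a threshold or of the form $x+\rho X$. On each cell, $Q$ is thus either infinite or the maximum of polynomially many explicit affine functions.

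The function $Q$ is lower semicontinuous, because $\widehat W_{t+1}$ and the setup cost are. Hence $\{Q\le i\Delta\}$ is closed, and it is the union of the closures of its nonempty intersections with the cells. Minimizing $x$ over one such closure is a linear program in two variables. The minimum in (3) therefore exists, and polynomially many linear programs find it at a vertex.

Finally, the coefficients of $x$ and $X$ in these programs come from a list of polynomial size that depends only on the input. The thresholds of period $t+1$ enter only the constant terms, and they do so linearly. By Cramer's rule, a common denominator for period $t$ is obtained from one for period $t+1$ by multiplying it by a fixed integer of polynomial length. Since the thresholds lie in $[0,D_T]$, all thresholds and lots have polynomial length. □
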